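# SCARF'S PRIMITIVE SETS AND THE DUAL SIMPLEX PATH: A SIMPLER PROOF OF A THEOREM OF WHITE, CAPLIN AND VAN DER HEYDEN

Claude

*Autonomous unpublished manuscript*

## Abstract

White, Caplin and Van der Heyden proved that the primitive sets of Scarf's integer programming algorithm cover a certain dual simplex path, and that each of them meets it. We give a simpler, self-contained proof under the same boundedness and nondegeneracy assumptions on the matrix. The path consists of the best points of the half-spaces cut off by the objective function, points being ranked by their last violated constraint. A single inequality then gives the containment in both statements. Under these assumptions we also show that, on a grid of mesh $1/h$, the primitive sets lie within $O(1/h)$ of the path.

*Key words:* dual simplex algorithm, integer programming, primitive sets, Scarf's algorithm

## I. Introduction

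Scarf [1981] proposed a combinatorial method for integer programs of the form

$$\begin{aligned}\max\quad & a_0x\\ \text{s.t.}\quad & a_jx\ge b_j,\qquad j=1,2,\dots,m,\\ & x\in\mathbb Z^n .\end{aligned}$$

Each lattice point is labeled by the last constraint it violates. The method walks through configurations, called primitive sets, which bear all of the labels $1,\dots,m$.

White, Caplin and Van der Heyden [1982, 1985] asked what becomes of this walk when $\mathbb Z^n$ is replaced by a fine grid. They described a dual simplex path for the linear program, which they called the limit path. For a matrix satisfying assumptions (2.1) and (2.2) below, their main result has two parts, valid on every grid: the primitive sets bearing the labels $1,\dots,m$ cover the limit path, and each of them contains a point of it. These are Theorems 4.2 and 4.3 of the 1982 paper. We know of no proof other than theirs. All comparisons below are with the 1982 text, as we have not seen the text of the journal version.

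They treat the two parts separately. For the first, they read a placement of the inequalities off a dual feasible basis, perturb it, relax the inequalities in an order depending on the basis, and determine the resulting labels in three groups. For the second, they locate the first nonslack member of a primitive set and find which members can bear the corresponding label. They then form an auxiliary linear program and distinguish two cases for its optimal basis.

The present proof starts from a property which they observed along the limit path: the index of the last violated constraint never rises, and while it is constant the violation shrinks. We use these two quantities to rank all points of $\mathbb R^n$. The half-space $a_0x\ge t$ has a best point $y(t)$, and the limit path turns out to be the set of these points. If $z$ lies in the half-space and has label $i$, then $a_iy(t)\ge a_iz$. This inequality places $y(t)$ inside every primitive set which reaches down to level $t$ and bears the labels $1,\dots,m$ at or above that level.

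For the second part of the theorem it remains only to take for $t$ the objective value of the primitive set. For the first part we select a primitive set at a given level. The selection depends on the path point only through the number $t$, always runs in the same order, and has the right labels by definition. Thus no basis appears in a statement about primitive sets, and the arrangement of slacks and labels within a primitive set never has to be analyzed.

Several ingredients are borrowed. The selection is a variant of Scarf's relaxation of inequalities, which White, Caplin and Van der Heyden also use. It amounts to an easy instance, on an infinite set, of the combinatorial theorem of Scarf [1967] (see Ivanov [2022]), and it resembles the solution of an acyclic domination relation by von Neumann and Morgenstern [1944]. Ranking constraints by priority is familiar from goal programming [Ijiri, 1965]. The only outside results on which the proofs rely are Farkas' lemma and the attainment of the maximum in a bounded linear program.

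Section II sets out the definitions and a bound on lattice free regions. Section III identifies the limit path with the best points. Section IV proves the main result and a rate of convergence. Section V, which is not needed for the main result, describes the movement along the path.

## II. Primitive Sets and Labels

Let $A$ be the real matrix with rows $a_0,a_1,\dots,a_m\in\mathbb R^n$. Fix $h>0$ and call the points of $h^{-1}\mathbb Z^n$ *lattice points*. The two assumptions of White, Caplin and Van der Heyden are in force throughout.

**2.1. Boundedness Assumption:** The set $\{x: Ax\ge c\}$ is bounded for every $c\in\mathbb R^{m+1}$.

**2.2. Nondegeneracy Assumption:** Any $n$ rows of $A$ are linearly independent.

The first assumption forces $m\ge n$, so that smaller sets of rows are independent as well.

**2.3. Definition: Slacks and Orders:** The *slacks* $s^0,\dots,s^m$ are formal points with $a_is^i=-\infty$ and $a_js^i=+\infty$ for $j\ne i$. For lattice points or slacks, write $x\succ_i z$ if $(a_ix,a_0x,\dots,a_mx)$ is lexicographically greater than $(a_iz,a_0z,\dots,a_mz)$.

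We use only that $\succ_i$ is a strict total order and that $a_ix>a_iz$ implies $x\succ_i z$.

**2.4. Definition: Primitive Set:** Let $P$ consist of $m+1$ lattice points and slacks, and let $x^i$ be its least member under $\succ_i$. Then $P$ is *primitive* if no lattice point $z$ satisfies $z\succ_i x^i$ for all $i=0,\dots,m$.

Every member of a primitive set is least in some order: the slack $s^i$ is least under $\succ_i$, and a lattice member least in no order would be a forbidden $z$. Hence $x^0,\dots,x^m$ are distinct, and $x^i$ is either a lattice point or $s^i$.

**2.5. Definition: Labeling:** For a point of $\mathbb R^n$ or a slack, the *label* $\ell(x)$ is the largest $j\ge1$ with $a_jx<b_j$, and is $0$ if there is none. A primitive set is *well labeled* if its members bear all of the labels $1,\dots,m$.

In particular $\ell(s^i)=i$. A well labeled set is called *completely labeled* if it also bears label $0$, and *almost completely labeled* otherwise. A step of Scarf's algorithm keeps $m$ members bearing the labels $1,\dots,m$ and replaces the remaining one. Scarf [1981] showed that these steps arrange the well labeled sets in one sequence. That fact gives the theorems below their algorithmic meaning, but it is not used in proving them.

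We need the following standard form of Farkas' lemma [Schrijver, 1986, Theorem 7.1].

**2.6. Farkas' Lemma:** Given vectors $v,v_1,\dots,v_q$, either $v$ is a nonnegative combination of linearly independent vectors among the $v_i$, or some $d$ satisfies $vd<0$ and $v_id\ge0$ for all $i$.

The 1982 paper uses two facts without proof: that a relaxed inequality which meets lattice points meets a first one, and that primitive sets shrink with the grid. The next lemma supplies both. Finiteness results of this kind are familiar; see, for example, Jensen, Lauritzen and Roune [2007].

**2.7. Lemma:** There is a constant $D$, depending only on $A$, with the following property. Let $c_0,\dots,c_m\in[-\infty,\infty)$, and suppose that no lattice point satisfies $a_ix>c_i$ for all $i$. Then for every $\rho\ge0$ the region $\{x: a_ix\ge c_i-\rho\text{ for all }i\}$ has diameter at most $D(\rho+1/h)$.

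**Proof:** Put $r=\max_i\|a_i\|_1/h$. Rounding $x$ to the lattice changes each $a_ix$ by less than $r$, so the system $a_ix\ge c_i+r$ has no real solution. Apply (2.6) to $v=(0,\dots,0,1)$ and the vectors $(a_i,c_i+r)$ with $c_i$ finite. We obtain a set $B$ of at most $n+1$ indices and weights $p_i>0$, scaled to sum to one, with

$$\sum_{i\in B}p_ia_i=0,\qquad \sum_{i\in B}p_i(c_i+r)>0 .$$

By (2.2), $B$ has exactly $n+1$ elements and determines the weights. For $x$ in the region, the nonnegative numbers $p_i(a_ix-c_i+\rho)$, $i\in B$, sum to less than $\rho+r$. Each of these $a_ix$ is therefore confined to an interval of length $(\rho+r)/p_i$. Since $x$ is a linear function of any $n$ of them, and there are finitely many sets $B$, the bound follows. ∎

## III. The Limit Path and Best Points

We begin with the definition of White, Caplin and Van der Heyden, written in terms of labels.

**3.1. Definition: Limit Path:** A point $y\in\mathbb R^n$ lies on the *limit path* if there is a set $J\subseteq\{1,\dots,m\}$ of $n$ indices such that

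(i) $\ell(y)\le\min J$;

(ii) $a_jy\le b_j$ for all $j\in J$;

(iii) $a_0+\sum_{j\in J}p_ja_j=0$ for some positive numbers $p_j$.

Condition (i) says that $y$ satisfies all constraints after $\min J$. Hence (ii) holds with equality except possibly at $\min J$. Condition (iii) says that $\{0\}\cup J$ is a dual feasible basis. So this is their Definition 3.2.

**3.2. Definition: Better Point:** For $y,z\in\mathbb R^n$, we call $y$ *better* than $z$ if $\ell(y)<\ell(z)$, or if both have the same label $k$ and $a_ky>a_kz$. We call $y$ *at least as good* as $z$ if $z$ is not better than $y$.

The argument turns on the following observation.

**3.3. Basic Inequality:** If $y$ is at least as good as $z$ and $\ell(z)=i$, then $a_iy\ge a_iz$.

For $\ell(y)=i$ this is the definition. For $\ell(y)<i$ we have $a_iy\ge b_i>a_iz$.

For each *level* $t\in[-\infty,\infty)$ let $H_t=\{x\in\mathbb R^n:a_0x\ge t\}$.

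**3.4. Lemma:** (a) Every $H_t$ has a best point, and any such point lies on the limit path.

(b) A point $y$ of the limit path is better than every other point $z$ with $a_0z\ge a_0y$.

**Proof:** (a) Let $k$ be the least label occurring in $H_t$. The points of $H_t$ with this label form the polyhedron

$$Q=\{x\in H_t: a_jx\ge b_j\text{ for all }j>k\}.$$

On $Q$ the function $a_kx$ is bounded above, by $b_k$ if $k\ge1$ and because of (2.1) if $k=0$. It thus attains its maximum, and the maximizers are the best points of $H_t$. Let $y$ be one of them and put

$$T=\{j\ge\max(k,1): a_jy\le b_j\}.$$

Suppose some $d$ had $a_0d>0$ and $a_jd\ge0$ for all $j\in T$. By (2.2), the rows orthogonal to $d$ number fewer than $n$ and are independent, so a small change in $d$ makes all these inequalities strict. A short step from $y$ in the direction $d$ then stays in $Q$. It also increases $a_kx$, since $k\in T\cup\{0\}$. This contradicts the choice of $y$.

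By (2.6), therefore, $-a_0$ is a positive combination of independent rows indexed by some $J\subseteq T$. By (2.2), $|J|=n$. This gives (iii), and $J\subseteq T$ gives (i) and (ii).

(b) Let $J$ be as in (3.1). Suppose that $a_0z\ge a_0y$ and that $z$ is at least as good as $y$. Then $a_jz\ge a_jy$ for every $j\in J$. For $j=\ell(y)$ this is (3.3), and for $j>\ell(y)$ we have $a_jz\ge b_j\ge a_jy$. All terms of

$$a_0(z-y)+\sum_{j\in J}p_j\,a_j(z-y)=0$$

are thus nonnegative, and so vanish. By (2.2), $z=y$. ∎

The best point of $H_t$ is unique: given two, apply (b) to one whose objective value is no greater than the other's. We denote it by $y(t)$. The lemma then says that every $y(t)$ is on the limit path, and that every point $y$ of the path equals $y(a_0y)$.

## IV. The Limit Path and the Well Labeled Primitive Sets

We now match primitive sets with points of the path by means of their levels.

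**4.1. Definition:** A primitive set $\{x^0,\dots,x^m\}$ *contains* $y\in\mathbb R^n$ if $a_iy\ge a_ix^i$ for $i=0,\dots,m$. It *spans* the level $t$ if $a_0x^0\le t$ and each of the labels $1,\dots,m$ is borne by a member $z$ with $a_0z\ge t$.

**4.2. Lemma:** A primitive set which spans $t$ contains $y(t)$.

**Proof:** First, $a_0y(t)\ge t\ge a_0x^0$. For $i\ge1$, let $z$ be a member with label $i$ and $a_0z\ge t$. Then

$$a_iy(t)\ \ge\ a_iz\ \ge\ a_ix^i .$$

The first inequality is (3.3) if $z$ is a lattice point, and is trivial if $z=s^i$. ∎

The next lemma makes no reference to the limit path.

**4.3. Lemma:** Let $t$ be real, and suppose that no feasible lattice point has $a_0x>t$. Then some primitive set spans $t$.

**Proof:** Treat $a_0x>t$ as constraint $0$, with $b_0=t$, and list the constraints in the order $1,2,\dots,m,0$. The words earlier, later and last refer to this list. By hypothesis every lattice point violates some constraint. Let $X_i$ consist of $s^i$ and the lattice points whose last violated constraint is $i$. Going through the list, call $x\in X_i$ *eligible* if $x\succ_jx^j$ for all earlier $j$, and let $x^i$ be the greatest eligible element under $\succ_i$.

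To see that $x^i$ exists, put $c_j=a_jx^j$ for $j$ earlier than $i$, and $c_j=b_j$ otherwise. No lattice point has $a_jx>c_j$ for all $j$: it would lie in an earlier $X_j$, where it would be eligible and greater than $x^j$. Now the eligible lattice points of $X_i$ satisfy $a_jx\ge c_j$ for all $j\ne i$. By (2.7), only finitely many of them have $a_ix$ above any given real number. Since $s^i$ is always eligible, there is a greatest eligible element.

Next, $x^j\succ_ix^i$ for all $j\ne i$. If $j$ is later than $i$, this is part of the eligibility of $x^j$. If $j$ is earlier, then $x^j$ satisfies constraint $i$ and $x^i$ violates it. So the chosen elements are distinct, and $x^i$ is the least of them under $\succ_i$.

A lattice point $z$ with $z\succ_ix^i$ for all $i$ would have been eligible in its own class and greater than the element chosen there. Hence $\{x^0,\dots,x^m\}$ is primitive. Finally, $x^i\in X_i$ gives $a_0x^0\le t$, and gives $\ell(x^i)=i$ and $a_0x^i>t$ for $i\ge1$. ∎

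The two parts of the theorem of White, Caplin and Van der Heyden follow.

**4.4. Theorem:** Under (2.1) and (2.2), on any grid, the well labeled primitive sets together contain the whole limit path.

**Proof:** Let $y$ be on the path and put $t=a_0y$, so that $y=y(t)$. No feasible point has $a_0x>t$, since it would be better than $y$. By (4.3) some primitive set spans $t$. This set is well labeled, and by (4.2) it contains $y$. ∎

**4.5. Theorem:** Under (2.1) and (2.2), on any grid, a well labeled primitive set $\{x^0,\dots,x^m\}$ contains the point $y(a_0x^0)$ of the limit path.

**Proof:** All members have $a_0z\ge a_0x^0$, so the set spans the level $a_0x^0$. Apply (4.2). ∎

The case $x^0=s^0$ is the level $t=-\infty$. Neither proof requires the integer program or the linear program to be feasible.

White, Caplin and Van der Heyden conclude from their theorems that the primitive sets converge to the limit path. Lemma (2.7) gives this conclusion with a rate.

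**4.6. Corollary:** Under (2.1) and (2.2), let $U_h$ be the set of points contained in well labeled primitive sets for the grid $h^{-1}\mathbb Z^n$. Then $U_h$ includes the limit path, and every point of $U_h$ is within distance $D/h$ of that path, where $D$ depends only on $A$.

**Proof:** The inclusion is (4.4). Apply (2.7) with $c_i=a_ix^i$ and $\rho=0$. It shows that the points contained in a primitive set form a region of diameter at most $D/h$. If the set is well labeled, this region meets the path by (4.5). ∎

## V. Monotonicity Along the Limit Path

White, Caplin and Van der Heyden establish the dual simplex character of the limit path by tracing it through two kinds of pivots. It can also be read off from the best points. Write $y^*=y(-\infty)$ and $t^*=a_0y^*$. Since $y^*$ is the best point of $\mathbb R^n$, it solves the linear program whenever that program is feasible, and $y(t)=y^*$ for all $t\le t^*$.

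**5.1. Theorem:** Under (2.1) and (2.2), the map $t\mapsto y(t)$, $t\ge t^*$, is a continuous piecewise linear parametrization of the limit path with $a_0y(t)=t$. As $t$ falls, the label of $y(t)$ never rises, and while this label equals $k$ the value $a_ky(t)$ never falls. If in addition no point lies on more than $n$ of the hyperplanes $a_jx=b_j$, $1\le j\le m$, then the dual feasible bases of adjacent pieces differ by at most one exchange.

**Proof:** Let $t>t^*$ and $k=\ell(y(t))$. The point $y^*$ is better than $y(t)$, so it satisfies all constraints $j>k$ and has $a_ky^*>a_ky(t)$. Every point strictly between $y(t)$ and $y^*$ shares these two properties. Such a point is better than $y(t)$ and must lie outside $H_t$. Hence $a_0y(t)=t$.

The path points belonging to a given $J$ form a closed convex subset of the line on which $a_jx=b_j$ for $j\in J\setminus\{\min J\}$. By (2.2), $a_0x$ is not constant on this line. So $[t^*,\infty)$ is covered by finitely many closed intervals on each of which $y(t)$ is affine.

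The monotonicity holds because $H_t$ grows as $t$ falls. Finally, any $J$ belonging to a point $y$ consists of constraints tight at $y$ and possibly $\ell(y)$. Under the additional hypothesis there are at most $n+1$ such indices, so two choices of $J$ differ by at most one exchange. ∎

Lemma (4.2) also tells us which part of the path is covered at each step of Scarf's algorithm. Call $a_0x^0$ the *objective value* of a primitive set.

**5.2. Theorem:** Under (2.1) and (2.2), let $P$ and $P'$ be primitive sets sharing $m$ members which bear the labels $1,\dots,m$, and let their objective values be $t\le t'$. Then $P$ contains $y(u)$ for every $u\in[t,t']$.

**Proof:** The shared members belong to $P'$ and so have $a_0z\ge t'\ge u$. Hence $P$ spans $u$, and (4.2) applies. ∎

Any finite run of the algorithm therefore covers the arc of the limit path between its initial and final objective values. The 1982 paper also has a separate monotonicity theorem for the discrete path (its Theorem 5.3), which rests on Scarf's orientation of that path. It is neither used nor reproved here.
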